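\documentclass[12pt]{article}
\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\proof}{{\noindent \bf Proof. }}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\F}{{\cal F}}
\newcommand{\K}{{\cal K}}

\title{\bf ON GRAPH--DIFFERENT PERMUTATIONS FOR SPARSE GRAPHS AND TOURNAMENTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bipartite graph $G$ on $n$ vertices admits at most $\binom{n}{\lfloor n/2\rfloor}$ pairwise $G$--different permutations, and K\"orner and Malvenuto conjectured that the path attains this bound. We construct bipartite graphs with $O(n\log^* n)$ edges that attain it up to a factor $1-o(1)$. Apart from the factor $\log^* n$, this order of magnitude of the number of edges is best possible. The analogous result holds for every fixed number of colours. The conjecture for the path itself remains open.

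We also disprove, for large orders, a conjecture of Cohen, Fachini and K\"orner on the tournament having the fewest pairwise different permutations, and we find the minimum over self--converse tournaments up to an exponential factor.
\end{abstract}

\section{A puzzle, with a few more edges}

Two permutations of $[n]=\{1,\dots,n\}$ collide if in some position they carry consecutive integers. Colliding permutations have their odd entries in different sets of positions, so a pairwise colliding family has at most $\binom{n}{\lfloor n/2\rfloor}$ members. K\"orner and Malvenuto \cite{KM} conjectured that this many can be found. The bound is trivially attained if every odd number is declared to collide with every even number. Their conjecture says that $n-1$ of these roughly $n^2/4$ pairs already do the work of all.

How few pairs can be proved to suffice? We show that $O(n\log^* n)$ suitably chosen pairs are enough if we give up a vanishing fraction of the permutations. Here $\log^* n$ is the number of times the binary logarithm has to be applied to $n$ to reach a number not exceeding 1.

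\section{Introduction for the information theorist}

In Shannon's zero--error problem \cite{Sh} a channel is described by the graph of its distinguishable pairs of input letters. Codes in which every word uses every letter exactly once are an extreme case of codes within a given type \cite{CK}. They were studied for graphs in \cite{KM}, \cite{KMS} and \cite{KSS}, and for digraphs by Cohen, Fachini and K\"orner \cite{CFK}, whose paper is our starting point.

If the graph can be coloured with $r$ colours, then the channel is no better than the noiseless channel that reveals the colour of each letter. Our main result exhibits channels in which an average letter is distinguishable from only $O(\log^* n)$ others, and for which permutation codes fall short of this noiseless benchmark by $o(1)$ bits {\it over the whole block}. We will see that, for two colours, an encoder placing one letter at a time cannot achieve this. Ours looks at groups of symbols before deciding which letters are to represent them.

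\section{Graph--different permutations}

Let $G$ be a graph whose vertex set contains $[n]$. Two permutations $\pi$ and $\rho$ of $[n]$ are $G$--{\it different} if $\{\pi(i),\rho(i)\}\in E(G)$ for some position $i$. Let $N(G,n)$ be the maximum size of a family of pairwise $G$--different permutations. In the terminology of \cite{CFK} this is the case of symmetrically directed graphs. Oriented graphs will appear only in the last section. We write $\log$ for the binary logarithm.

Let $M_r(n)=n!/(n_1!\cdots n_r!)$, where $n_1+\dots+n_r=n$ and the $n_a$ differ by at most one. In particular, $M_2(n)$ is the middle binomial coefficient. The following bound is well known, cf.\ \cite{KM}, \cite{KSS}. Its exponential form is Lemma 1 of \cite{CFK}.

\begin{lem}\label{lem:chro}
If $G$ is $r$--colourable, then $N(G,n)\leq M_r(n)$.
\end{lem}

\proof
Fix a proper colouring, and call the sequence of the colours of $\pi(1),\dots,\pi(n)$ the {\it pattern} of $\pi$. Permutations with the same pattern are not $G$--different. The number of patterns is a multinomial coefficient with $r$ parts, and the largest of these is $M_r(n)$.
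\hfill$\Box$

\medskip
For the path, the best lower bound we know of grows like $1.81^n$, see \cite{BCF}. Golowich, Kim and Zhou \cite{GKZ} approached the conjecture from the other side, by asking how sparse a bipartite graph can be while staying close to the bound of Lemma \ref{lem:chro}. They proved equality for a balanced complete bipartite graph with a matching removed. They came within a constant factor when the removed edges form a graph of bounded degree. With disjoint complete bipartite graphs of logarithmic size they obtained the weaker estimate $2^{(1-o(1))n}$. We know of no published example with $o(n^2)$ edges that comes within a constant factor of $M_2(n)$.

Our main result is the following.

\begin{thm}\label{thm:main}
For every $r\geq 2$ there are constants $C$ and $k_0$ such that for every integer $k\geq k_0$ there is a locally finite $r$--colourable graph $G$ with vertex set $\N$ having the following properties for all $n\geq 2$. The set $[n]$ spans at most $C(n\log^* n+4^k)$ edges, and
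$$N(G,n)\geq \left(1-\exp(-2^{k/9})\right)M_r(n).$$
\end{thm}

With $k$ fixed, one infinite graph serves all lengths. If the graph may depend on $n$, we take $k=\lfloor \frac12\log n\rfloor$ and obtain

\begin{cor}\label{cor:main}
For fixed $r\geq 2$ and all large $n$ there is an $r$--colourable graph $G_n$ on $[n]$ with $O(n\log^* n)$ edges such that
$$\left(1-\exp(-n^{1/19})\right)M_r(n)\leq N(G_n,n)\leq M_r(n).$$
\end{cor}

Linearly many edges are necessary. Indeed, by \cite{KMS}, an $r$--colourable graph with $q$ non--isolated vertices has at most $r^q$ pairwise different permutations. Since $M_r(n)=r^{n-o(n)}$, any graph as in the corollary has at least $(\frac12-o(1))n$ edges.

We stress that the graphs are of our own design. The theorem does not decide the conjecture of \cite{KM}, nor does it improve the bounds for the path or its orientations.

\section{Sequential families}

The natural way to produce many $G$--different permutations is to put one or the other endpoint of an edge into a position, and then to continue with the remaining vertices. This is the recursion behind Theorem 2.3 of \cite{GKZ}. Let us see why it cannot prove our result.

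\begin{defi}
A family of permutations is {\rm sequential} for $G$ if it has one member, or if there are a position $i$ and an edge $\{u,v\}$ such that the family is the union of two non--empty sequential families, one with $\pi(i)=u$ throughout and one with $\pi(i)=v$ throughout.
\end{defi}

\begin{prop}\label{prop:seq}
Fix $c>0$. If a bipartite graph on $[n]$ has a sequential family of size at least $2^n/n^c$, then it has at least $(\frac14-o(1))\,n\log n$ edges.
\end{prop}

\proof
Let $d=\lfloor 4|E(G)|/n\rfloor$. At least half of the vertices have degree at most $d$, so there is an independent set $A$ of at least $n/4$ such vertices. A sequential family $\F$ is the set of leaves of a binary tree. If we descend this tree by fair coin tosses and reach a leaf after $D$ steps, then $|\F|={\bf E}\,2^D$.

Each step selects one endpoint of an edge, and a selected vertex lies on none of the later edges. Hence a vertex $u\in A$ takes part in at most $d$ steps. Toss $d$ coins for each $u\in A$ in advance, and use them in turn at the steps involving $u$. This is legitimate since no edge has both ends in $A$. Let $Z$ be the number of vertices of $A$ for which all $d$ coins say ``select the other endpoint''. These vertices are never selected, so $D\leq n-Z$. Thus
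$$|\F|\leq 2^n\,{\bf E}\,2^{-Z}=2^n\left(1-2^{-d-1}\right)^{|A|}\leq 2^n\exp\left(-n2^{-d-3}\right).$$
The hypothesis now gives $2^d\geq n/(8c\ln n)$, and the claim follows.
\hfill$\Box$

\medskip
The obstacle is that a vertex of degree $d$ is left over with probability at least $2^{-d}$. We need a way of using up a vertex with probability close to 1 while spending only a bounded number of its edges.

\section{Constructions}

From now on $r$ is fixed, the colours are the elements of $\Z_r$, and the colour of an integer is its residue modulo $r$. All our edges will join vertices of different colours.

A {\it box of width} $w\geq 4r$ is a complete $r$--partite graph with $w$ vertices of each colour, in which $4r$ vertices of each colour are designated as {\it ports}. A vertex outside a box is {\it attached} to it if it is adjacent to all the ports whose colour differs from its own. Attaching a vertex thus costs $4r(r-1)$ edges, whatever the width. The next lemma is the heart of the paper.

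\begin{lem}\label{lem:box}
Let a vertex $u$ of colour $a$ be attached to a box $B$ of width $w$. To every $y\in\Z_r^w$ one can assign an injection $\varphi_y:[w]\to V(B)\cup\{u\}$ so that

\smallskip\noindent
{\rm (i)} $\varphi_y(i)$ has colour $y_i$ for every $i$;

\noindent
{\rm (ii)} $u$ is in the image of $\varphi_y$ whenever $a$ occurs more than $w/(2r)$ times in $y$;

\noindent
{\rm (iii)} if $y\neq y'$, then $\varphi_y(i)$ and $\varphi_{y'}(i)$ are adjacent for some $i$.
\end{lem}

\proof
Call $S\subseteq[w]$ {\it large} if $|S|>w/(2r)$. A set of size $t$ has $t$ subsets of size $t-1$, and a set of size $t-1$ lies in at most $w$ sets of size $t$. Hence any $q$ large sets of size $t$ together have at least $qt/w\geq q/(2r)$ subsets of size $t-1$. Apply Hall's theorem with $2r$ copies of each set of size $t-1$. It gives an element $g(S)\in S$ for every large $S$ such that the map
$$S\mapsto S^-:=S\setminus\{g(S)\}$$
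is at most $2r$--to--one.

For an arbitrary $S\subseteq [w]$, call $i\notin S$ a {\it guard} of $S$ if $i=g(S')$ for a large set $S'$ satisfying one of the conditions
\begin{equation}\label{eq:guard}
(S')^-=S,\qquad\hbox{or}\qquad S \hbox{ is large and } (S')^-=S^-.
\end{equation}
Each condition holds for at most $2r$ sets $S'$, so $S$ has at most $4r$ guards.

Given $y$, let $S=\{i:y_i=a\}$. If $S$ is large, send $g(S)$ to $u$. Send the guards of $S$ to distinct ports of the prescribed colours. Send the remaining positions to distinct unused vertices of $B$ of the prescribed colours. There is room for them, because $B$ has $w$ vertices of each colour. This defines $\varphi_y$, and (i) and (ii) hold.

To prove (iii), let $S$ and $S'$ belong to $y$ and $y'$, and let $D$ be the set of positions where these sequences differ. If some $i\in D$ is sent into $B$ by both maps, then its two images have different colours and so are adjacent. Otherwise every element of $D$ is sent to $u$ by one of the two maps. By symmetry we may suppose that $\varphi_{y'}(i)=u$ for some $i\in D$. Then $S'$ is large, $i=g(S')$ and $i\notin S$.

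If $D=\{i\}$, then $S=(S')^-$. If not, then $S$ is large and $D=\{i,g(S)\}$, whence $S^-=(S')^-$. In both cases (\ref{eq:guard}) shows that $i$ is a guard of $S$. So $\varphi_y(i)$ is a port of a colour other than $a$, and it is adjacent to $u=\varphi_{y'}(i)$.
\hfill$\Box$

\medskip
For a random $y$ the vertex $u$ is missed with probability exponentially small in $w$. The price is that the box consumes $w$ positions, so wide boxes can be offered only to few vertices. We will therefore proceed in rounds. Each round leaves exponentially fewer vertices behind, and this allows the next one to use exponentially wider boxes.

The same kind of acceleration produces the iterated logarithm in parallel load balancing \cite{LW}. Our way of clearing one layer of vertices with the help of a smaller one is in the spirit of iterative absorption \cite{GKLO}. To bring vertices and boxes together we use two standard probabilistic lemmas. The second is a form of Pinsker's concentrator \cite{P}.

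\begin{lem}\label{lem:cliques}
Let $V$ contain $m$ vertices of each colour, and let $0<\eta<1$. There is a family $\K$ of at most $\lceil r\eta^{-r}\rceil m$ subsets of $V$, each having one vertex of every colour, such that every $X\subseteq V$ with at least $\eta m$ vertices of every colour contains a member of $\K$.
\end{lem}

\proof
Choose the members independently and uniformly. A given $X$ contains none of them with probability at most $(1-\eta^r)^{r\eta^{-r}m}\leq e^{-rm}$, and there are at most $2^{rm}$ sets $X$.
\hfill$\Box$

\begin{lem}\label{lem:conc}
Let $|V|=rm$ and $w^3>2e^2r$, and suppose that $b=\lceil m/w^3\rceil$ boxes are given. One can attach every vertex of $V$ to at most four of them so that the vertices of any $U\subseteq V$ with $|U|\leq m/w^6$ can be matched to distinct boxes to which they are attached.
\end{lem}

\proof
Let every vertex make four independent uniform choices of a box. If Hall's condition fails for some $U$, then for some $1\leq t\leq m/w^6$ there are $t$ vertices whose choices all lie in a set of $t$ boxes. Since $m/b\leq w^3$ and $t/b\leq w^{-3}$, this has probability at most
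$$\sum_t\binom{rm}{t}\binom{b}{t}\left(\frac tb\right)^{4t}
\leq\sum_t\left(\frac{e^2rm}{b}\cdot\frac{t^2}{b^2}\right)^t
\leq\sum_{t\geq1}\left(\frac{e^2r}{w^3}\right)^t<1.$$
\hfill$\Box$

\medskip
We shall also use Hoeffding's inequality for sampling without replacement \cite{Ho}. It says that if $\ell$ items are drawn from a population in which a fraction $p$ is marked, then each of the events that the number of marked items drawn is at most $(p-\delta)\ell$, or at least $(p+\delta)\ell$, has probability at most $\exp(-2\delta^2\ell)$.

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:main}.}
Put $\gamma=1/(56r^2)$. Fix an integer $w_1\geq 2/\gamma$ such that $e^{\gamma w}\geq w+1$ for all $w\geq w_1$, and put $\eta=1/(2rw_1^6)$. These numbers depend on $r$ only, as do all implied constants below. We assume that $k$ is large in terms of $r$.

\medskip
\noindent{\it The graph.}
On the {\it core} $[r2^k]$ we join all pairs of different colours. For $s\geq k-1$ define the {\it layer}
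$$V_s=\{v\in\N:\ r2^s<v\leq r2^{s+1}\}.$$
Fix $s\geq k$ and write $m=2^s$, so that $V_s$ has $m$ vertices of each colour. Let $W=\lfloor m^{1/7}\rfloor\geq w_1$, define
$$w_{j+1}=\min\left\{W,\lfloor e^{\gamma w_j}\rfloor\right\},$$
and let $J$ be the first index with $w_J=W$. Then $w_1<\dots<w_J$. For large $w$, two applications of $w\mapsto\lfloor e^{\gamma w}\rfloor$ give more than $2^w$. Hence $J=O(\log^* m)$. For this value of $s$ we add edges of three kinds.

\begin{itemize}
\item We apply Lemma \ref{lem:cliques} to $V_s$ and make every member of the resulting family $\K_s$ a clique.
\item For each $j\leq J$ we build $\lceil m/w_j^3\rceil$ boxes of width $w_j$ inside $V_{s-1}$, all these boxes being pairwise disjoint.
\item For each $j\leq J$ we attach the vertices of $V_s$ to the boxes of width $w_j$ as in Lemma \ref{lem:conc}.
\end{itemize}
The boxes fit into $V_{s-1}$, since the number of vertices of each colour that they need is at most
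$$\sum_{j\leq J}\frac{2m}{w_j^2}\leq\frac{2m}{w_1-1}\leq\frac m2.$$

The cliques contribute $O(m)$ edges. So do, for each $j$, the boxes and the attachments. Thus we have added $O(m\log^* m)$ edges, all inside $V_s\cup V_{s-1}$. Doing this for every $s\geq k$ yields a locally finite, properly coloured graph $G$. Only the values of $s$ with $r2^{s-1}<n$ contribute edges inside $[n]$. Together with the core, this gives $O(n\log^* n+4^k)$ edges.

\medskip
\noindent{\it The permutations.}
Let $T_n$ be the set of patterns of the permutations of $[n]$, so that $|T_n|=M_r(n)$. If $n\leq r2^k$, any choice of one permutation for each pattern proves the theorem. Suppose therefore that $n\in V_{s_0}$ with $s_0\geq k$.

Given $x\in T_n$, we read it from left to right, in {\it steps}. Each step reads some further symbols and assigns to their positions distinct free vertices of the colours read. A vertex is {\it free} if it belongs to $[n]$ and has not yet been assigned. Consequently, between steps,
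\begin{equation}\label{eq:inv}
\hbox{each colour has as many free vertices as unread symbols.}
\end{equation}

The steps are grouped into stages $s=s_0,s_0-1,\dots,k$. Stage $s$ uses only vertices of $V_s\cup V_{s-1}$, and its task is to leave no free vertex in $V_s$. In particular, when it begins, all of $[r2^s]$ is free and no vertex above $V_s$ is. With $m=2^s$, the stage runs as follows.

{\it Round $0$.} As long as some member of $\K_s$ is entirely free, take the first such member in a fixed order, read one symbol, and assign to its position the vertex of that member having the colour read.

{\it Round $j$, for $j=1,\dots,J$.} Let $U_j$ be the set of free vertices of $V_s$. If $|U_j|>m/w_j^6$, reject $x$. Otherwise match $U_j$, by a fixed rule, to distinct boxes of width $w_j$ to which its vertices are attached. For each $u\in U_j$, in increasing order, read the next $w_j$ symbols as one step and assign vertices to them by Lemma \ref{lem:box}, using $u$ and its box. We refer to such a step as a {\it trial}. The trial {\it fails} if $u$ remains free. No box is used twice, so the box of a trial is entirely free when the trial begins.

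If $V_s$ still contains a free vertex after round $J$, we reject $x$. If $x$ survives all the stages, then the remaining free vertices lie in the core. In a final step we read the rest of $x$ and assign them according to their colours, as (\ref{eq:inv}) allows. The result is a permutation $\pi_x$ with pattern $x$.

We claim that these permutations are pairwise $G$--different. Let $x\neq x'$ be two accepted patterns. Their runs are identical up to the first step in which different symbols are read. That step concerns the same positions in both runs. If it belongs to a round 0, the two runs assign different vertices of one clique to the same position. If it is a trial, they use the same vertex and the same box, and Lemma \ref{lem:box}(iii) applies. If it is the final step, some position receives core vertices of different colours. In every case $\pi_x$ and $\pi_{x'}$ are $G$--different.

\medskip
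\noindent{\it Few patterns are rejected.}
Let $x$ be uniformly distributed on $T_n$. Call $x$ {\it even} if for every $\ell$ with $r2^{k-1}\leq\ell\leq n$, the number of occurrences of each colour among its last $\ell$ symbols differs from $\ell/r$ by at most $\eta\ell/(4r)$. The expectation of this number is within 1 of $\ell/r$, and $1\leq\eta\ell/(8r)$ since $k$ is large. Hence
\begin{equation}\label{eq:even}
{\bf P}(x\hbox{ is not even})\leq\sum_{\ell\geq r2^{k-1}}2r\exp\left(-\frac{\eta^2\ell}{32r^2}\right)=\exp\left(-\Omega(2^k)\right).
\end{equation}

We bound the probability that $x$ is even and is rejected in stage $s$. At the end of round 0 let $f_a$ be the number of free vertices of colour $a$ in $V_s$. By Lemma \ref{lem:cliques}, some $f_a$ is less than $\eta m$. By (\ref{eq:inv}), colour $a$ has $m+f_a$ unread symbols, and the total number of unread symbols is between $rm$ and $2rm$. If $x$ is even, the numbers $f_a$ therefore differ from one another by at most $\eta m$. It follows that
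$$|U_1|\leq 2r\eta m=m/w_1^6,$$
so an even pattern is never rejected at the start of round 1.

Call a trial {\it fair} if, when it begins, each colour makes up at least a fraction $3/(4r)$ of the unread symbols. Throughout stage $s$ the set $[r2^{s-1}]$ is free, so at least $r2^{k-1}$ symbols are unread. Hence all trials of an even pattern are fair. Whether a trial is fair is determined by the symbols already read. Given these symbols, the unread ones are in uniformly random order. By Lemma \ref{lem:box}(ii) and Hoeffding's inequality with $\delta=1/(4r)$, a fair trial in round $j$ fails with conditional probability at most
$$\varepsilon_j=\exp\left(-\frac{w_j}{8r^2}\right)=\exp(-7\gamma w_j).$$

A round has at most $m$ trials. By successive conditioning, the probability that the trials of round $j$ with $t$ prescribed serial numbers all take place, are fair and fail is at most $\varepsilon_j^t$. For $j<J$, rejection at the start of round $j+1$ requires at least $t=\lfloor m/w_{j+1}^6\rfloor+1\geq m^{1/7}$ failures in round $j$. So the probability that $x$ is even and is rejected there is at most
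$$\binom mt\varepsilon_j^t\leq\left(e\,w_{j+1}^6\,\varepsilon_j\right)^t
\leq\exp\big((1-\gamma w_j)t\big)\leq\exp\left(-m^{1/7}\right).$$
Here we used $w_{j+1}\leq e^{\gamma w_j}$ and $\gamma w_j\geq2$. The probability that $x$ is even and is rejected after round $J$ is at most $m\varepsilon_J$. The total for stage $s$ is thus at most
$$J\exp\left(-m^{1/7}\right)+m\exp\left(-7\gamma\lfloor m^{1/7}\rfloor\right)\leq\exp\left(-2^{s/8}\right).$$
Summing over $s\geq k$ and adding (\ref{eq:even}), we find that for large $k$ the fraction of rejected patterns is at most $\exp(-2^{k/9})$. This completes the proof.
\hfill$\Box$

\bigskip
\noindent{\bf Remark}
\medskip

A vertex needs new ports in every round, because its old ones may be occupied by guards. This is what costs the factor $\log^* n$. We do not know whether $O(n)$ edges suffice in Corollary \ref{cor:main}. For $r=2$, a negative answer would refute the conjecture of K\"orner and Malvenuto. By our result, no lower bound on the number of edges obtained in this way can grow faster than $n\log^* n$.

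\section{Tournaments}

We close with a question from \cite{CFK} at the opposite extreme of density. For a tournament $F$ on $[n]$, let $N(F,n)$ be the maximum size of a family of permutations such that for every ordered pair $(\pi,\rho)$ of distinct members, $(\pi(i),\rho(i))$ is an arc of $F$ for some $i$.

Let $C_t$ be the $t$-th lexicographic power of the cyclic triangle. Its vertices are the elements of $\Z_3^t$, and $(u,v)$ is an arc if $v_j=u_j+1$ at the first coordinate $j$ where $u$ and $v$ differ. Cohen, Fachini and K\"orner put forward the conjecture that $C_t$ minimizes $N(F,n)$ for $n=3^t$. A tournament is {\it self--converse} if it is isomorphic to the one obtained by reversing all its arcs. The map $u\mapsto-u$ shows that $C_t$ is self--converse.

\begin{thm}\label{thm:tour}
{\rm (i)} For every $n\geq2$ some self--converse tournament $F$ on $[n]$ has $N(F,n)\leq(2\sqrt n+3)^n$.

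\noindent
{\rm (ii)} Every self--converse tournament $F$ on $[n]$ has $N(F,n)\geq2^{\lfloor n/2\rfloor}\lfloor n/2\rfloor!$.

\noindent
{\rm (iii)} For $n=3^t$ we have $N(C_t,n)\geq(2^t/e^2)^n$.
\end{thm}

Thus the minimum over self--converse tournaments is $n^{n/2}e^{O(n)}$. Since $2^t>n^{0.63}$, the conjecture is false for all large $t$. The minimum over all tournaments remains unknown.

For (i) we combine the rank method of \cite{Ha} and \cite{Cfive} with a theorem of Friesen, Hamed, Lee and Theis \cite{FHLT}. It states that for every $q$ there is a rational matrix $A$ of order $\binom{q+1}{2}$ and rank $q$ that has non--zero diagonal entries and satisfies $A_{uv}A_{vu}=0$ for all $u\neq v$. The use of symmetry in (ii) is akin to Alon's lower bound for the capacity of certain tournaments \cite{Al}.

\medskip
\proof
(i) Put $h=\lfloor n/2\rfloor$ and $q=\lceil\sqrt n\,\rceil$, and replace the matrix $A$ above by a principal submatrix of order $h$. There is a tournament $T$ on $h$ vertices such that $A$ vanishes on all its arcs. Form $F$ from a copy of $T$, then one extra vertex if $n$ is odd, then a reversed copy of $T$, with all arcs between these parts directed forwards. Exchanging the two copies shows that $F$ is self--converse.

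Let $B$ be the block diagonal matrix with blocks $A$, $(1)$ and $A^{\top}$, the middle block being present only for odd $n$. It vanishes on the arcs of $F$, its diagonal entries are non--zero, and its rank is at most $2q+1\leq2\sqrt n+3$. On an admissible family of permutations, the matrix with entries $\prod_iB_{\pi(i)\rho(i)}$ is diagonal and non--singular. It is also a submatrix of $B^{\otimes n}$, whose rank is at most $(2\sqrt n+3)^n$.

(ii) Let $\sigma$ be a permutation of $[n]$ reversing all arcs. The automorphism $\sigma^2$ has odd order $p$, since a tournament has no automorphism of order two. Then $\tau=\sigma^p$ reverses all arcs and $\tau^2$ is the identity. It has at most one fixed point, so exactly $2^hh!$ permutations commute with it. Two of these, $\pi$ and $\rho$, differ at some position $i$. The arc between $\pi(i)$ and $\rho(i)$ and the arc between $\pi(\tau(i))$ and $\rho(\tau(i))$ then have opposite directions, as required.

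(iii) Every product of $t$ two--element subsets of $\Z_3$ induces a transitive tournament. By averaging, every set $X$ of vertices contains a transitive subset of size at least $(2/3)^t|X|$. Remove such subsets one after another until nothing is left, and let their sizes be $s_1,s_2,\dots$.

Consider the permutations that preserve each of these parts. Two of them differ on some part, and in its linear order each exceeds the other somewhere. So they form an admissible family. If the vertices are listed in the order of their removal, the $i$-th from the end lies in a part of size at least $(2/3)^ti$. Therefore
$$N(C_t,n)\geq\prod_js_j!\geq e^{-n}\prod_js_j^{s_j}\geq e^{-n}\,n!\left(\frac23\right)^{tn}\geq\left(\frac{2^t}{e^2}\right)^n.$$
\hfill$\Box$

\end{document}
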